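# TOPOLOGICAL EXPANSIONS FOR PIEZOELECTRIC ACTUATORS WITH ARBITRARILY MANY INDEPENDENTLY PLACED HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological derivative of a linear piezoelectric actuator describes the effect of one small hole. We extend the expansions of the Steklov–Poincaré operator and of the tracking-type shape functional to any number of holes, placed independently at random in a ball inside the elastic part. Each hole fits in a ball of radius $r$, but its shape is arbitrary, and holes may touch or overlap. If $\theta$ bounds the expected number of holes per ball of radius $r$, the mean of the $k$-hole interaction is $O((c\theta)^k)$, with $c$ independent of $r$ and of the number of holes. For $N$ circular holes of radius $\varepsilon$ in an isotropic plane body, with bounded densities for the centers and $N\varepsilon^2$ small, the topological derivative thus gives the mean variation up to $O(N^2\varepsilon^4)$. For inclusions of fixed positive contrast, the interaction bound holds for sets of any size, with $\theta$ the expected coverage. As a consequence, the effective elasticity tensor of the Poisson model is analytic in the intensity, near zero for holes and on the whole half-line for inclusions.

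**Key words.** topological derivative, Steklov–Poincaré operator, piezoelectric actuator, cluster expansion, perforated domain

**AMS subject classifications.** 49Q12, 74P15, 74Q05, 35R60

## 1. Introduction

A flextensional actuator is an elastic structure driven by a piezoceramic. Its layout can be optimized by means of the topological derivative [12], which measures the effect of one small hole or inclusion. Amigo, Giusti, Novotny, Silva, and Sokołowski [2] computed this derivative for the output displacement of the actuator. Their analysis rests on an expansion of the Steklov–Poincaré operator of an isotropic elastic disk with a central hole of radius $\varepsilon$ [2, Theorem 2.3 and Corollary 2.5]:

$$\mathcal A_\varepsilon=\mathcal A+\varepsilon^2\mathcal B+O(\varepsilon^4)\quad\text{in }\mathcal L(H^{1/2};H^{-1/2}).\tag{1.1}$$

A design step of finite size needs many holes, so one would like (1.1) for $N$ holes, with constants independent of $N$. Some hypothesis on the positions is necessary. A row of $N$ overlapping disks forms a slit, which under transverse tension releases an energy of order $N^2\varepsilon^2$, while the one-hole terms add up to order $N\varepsilon^2$. We assume that the holes are placed independently, and we impose no separation.

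For a single void in a piezoelectric body we refer to [3], and for second-order expansions with several holes to [13]. Maz'ya, Movchan, and Nieves [10] treat clouds of voids that are small compared with their mutual distances. The closest results come from stochastic homogenization. Duerinckx and Gloria proved that the effective coefficients of a uniformly elliptic medium are analytic under Bernoulli selection of inclusions with bounded overlap [4]. For Poisson inclusions, where the overlap is unbounded, they obtained Gevrey regularity of order two [5]. Cluster expansions for rigid particles are studied in [6]. For the degenerate problem on a lattice, Gu and Zhao [8] proved that the diffusivity of supercritical percolation is infinitely differentiable. We know of no earlier proof that the expansion converges for Poisson inclusions or for overlapping holes.

We prove convergence in both cases. Theorem 2.1 bounds the interactions of all orders between holes geometrically, and does so uniformly for all materials weaker than the matrix. Theorem 2.2 treats inclusions of fixed contrast and arbitrary size. Combined with (1.1), which we use and do not reprove, the first theorem gives the $N$-hole expansion with mean remainder $O((N\varepsilon^2)^2)$. For $N=1$ this is the remainder in (1.1).

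The proof for holes works with stresses, so that enclosed islands and thin ligaments cause no difficulty. It uses orthogonal projections as in the method of reflections [9], and a weighted square sum of iterated differences inspired by the $\ell^1$–$\ell^2$ estimates of [4]. The estimate is closed by the inclusion–exclusion step of the Kirkwood–Salsburg equations for polymer systems [7]. For inclusions we extend Mookerjee's matrix representation of binary disorder [11] to complex probabilities.

Section 2 states the estimates. Section 3 describes the actuator, section 4 gives its topological expansion, and section 5 concludes. The two main proofs are in Appendices A and B.

## 2. The Steklov–Poincaré operator with many perturbations

### 2.1. Stress formulation

Let $d\ge2$, and let $\mathcal O\subset\mathbb R^d$ be a bounded open set containing a ball $B_R$. The elasticity tensor $C$ is measurable, symmetric, bounded, and uniformly positive on $\mathcal O$. We work in

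$$\mathcal H=L^2(\mathcal O;\mathrm{Sym})\oplus\mathcal Y,\qquad \|(\tau,y)\|^2=\int_{\mathcal O}C^{-1}\tau\cdot\tau+\|y\|_{\mathcal Y}^2 .$$

The Hilbert space $\mathcal Y$ will carry the ceramic and the spring. Values and divergences refer to the first component, and a field $\tau$ on $\mathcal O$ is identified with $(\tau,0)$. For $D\subset\mathcal O$ we write $\|\tau\|_D^2=\int_DC^{-1}\tau\cdot\tau$. Let $\Sigma\subset\mathcal H$ be a closed subspace such that

$$\begin{gathered}\text{every element of }\Sigma\text{ is divergence free in }\mathcal O,\\ \text{every divergence-free field with compact support in }\mathcal O\text{ lies in }\Sigma.\end{gathered}\tag{2.1}$$

For a measurable set $\omega\subset\mathcal O$ and a contrast $0<\gamma<\infty$, define a symmetric bilinear form $W_\omega$ on $\mathcal H$ by

$$W_\omega(\sigma,\sigma)=\min_{\tau\in\Sigma}\big\{\|\tau\|^2+(\gamma^{-1}-1)\|\sigma-\tau\|_\omega^2\big\}.\tag{2.2}$$

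It depends only on the restriction of $\sigma$ to $\omega$. Holes correspond to the limit $\gamma\to0$, which for $\sigma\in\Sigma$ is

$$W_\omega(\sigma,\sigma)=\min\{\|\tau\|^2:\ \tau\in\Sigma,\ \tau=\sigma\text{ on }\omega\}.\tag{2.3}$$

Let $\gamma_\omega$ equal $\gamma$ on $\omega$ and $1$ elsewhere. For $\gamma\ge0$, the Steklov–Poincaré operator on $\Gamma_R=\partial B_R$ is given by

$$\langle\mathcal A_\omega\varphi,\varphi\rangle=\inf\Big\{\int_{B_R}\gamma_\omega C\nabla^sv\cdot\nabla^sv:\ v\in H^1(B_R;\mathbb R^d),\ v=\varphi\text{ on }\Gamma_R\Big\}.$$

Take $\mathcal O=B_R$ and $\mathcal Y=\{0\}$, and let $\Sigma$ consist of all divergence-free fields. Let $\sigma\in\Sigma$ be the unperturbed stress with boundary displacement $\varphi$. By the complementary energy principle, for $\gamma>0$ the infimum equals the maximum of $2\langle\sigma,s\rangle-\|s\|^2-(\gamma^{-1}-1)\|s\|_\omega^2$ over $s\in\Sigma$. Substituting $s=\sigma-\tau$ gives

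$$\langle\mathcal A_\omega\varphi,\varphi\rangle=\langle\mathcal A\varphi,\varphi\rangle-W_\omega(\sigma,\sigma),\qquad\mathcal A:=\mathcal A_\emptyset.\tag{2.4}$$

The case $\gamma=0$ follows by monotone passage to the limit.

Now let $\omega_1,\dots,\omega_N$ be random sets, meaning that their indicators are random variables in $L^1(\mathcal O)$. Put $\omega_I=\bigcup_{i\in I}\omega_i$ and $\omega=\omega_1\cup\dots\cup\omega_N$. The interaction of the sets indexed by $I$, and the total mean interaction of order $k$, are

$$\delta^IW=\sum_{I'\subset I}(-1)^{|I\setminus I'|}W_{\omega_{I'}},\qquad\Lambda_k=\sum_{|I|=k}\mathbb E\,\delta^IW .$$

Möbius inversion gives

$$\mathbb E\,W_\omega=\sum_{k=1}^N\Lambda_k,\qquad\Lambda_1=\sum_i\mathbb E\,W_{\omega_i}.\tag{2.5}$$

### 2.2. Singular domain perturbations

**Theorem 2.1.** *Let $0\le\gamma<1$ and $r>0$. Let $(x_i,\omega_i)$, $1\le i\le N$, be independent random pairs with $\omega_i\subset B(x_i,r)$ and $B(x_i,8r)\subset B_R$. Set*

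$$\theta=\sup_x\sum_i\mathbb P\big(\omega_i\ne\emptyset,\ |x_i-x|<r\big).$$

*There is a constant $c$, depending only on $d$ and on the ellipticity ratio of $C$, such that*

$$|\Lambda_k(\sigma,\sigma')|\le(c\theta)^k\|\sigma\|\|\sigma'\|\qquad\forall k\ge1,\quad\sigma,\sigma'\in\Sigma.\tag{2.6}$$

*If $c\theta\le1/2$, then $X=W_\omega(\sigma,\sigma')-\sum_iW_{\omega_i}(\sigma,\sigma')$ satisfies*

$$|\mathbb EX|\le2(c\theta)^2\|\sigma\|\|\sigma'\|,\qquad\mathbb E|X|\le3(c\theta)^{3/2}\|\sigma\|\|\sigma'\|.\tag{2.7}$$

*Proof.* See Appendix A. □

By (2.4), it follows that $\mathbb E\mathcal A_\omega-\mathcal A$ is a sum of operators of norm $O((c\theta)^k)$, $k\ge1$, in $\mathcal L(H^{1/2}(\Gamma_R);H^{-1/2}(\Gamma_R))$. In particular, for $c\theta\le1/2$,

$$\mathbb E\,\mathcal A_\omega=\mathcal A+\sum_i\mathbb E(\mathcal A_{\omega_i}-\mathcal A)+O(\theta^2),\tag{2.8}$$

uniformly in $N$, $r$, $\gamma$, and the shapes.

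*Remark (Poisson nucleation).* Let $\mu$ be a finite measure on the admissible pairs, of total mass $|\mu|$. Let $F(t)$ be the mean of $W_\omega(\sigma,\sigma')$ when the pairs form a Poisson process of intensity $t\mu$. Since $W$ is bounded, $F$ extends to an entire function, with $k$th Taylor coefficient $\frac1{k!}\int\delta^{\{1,\dots,k\}}W\,d\mu^{\otimes k}$.

Take $N$ independent pairs, each drawn from $\mu/|\mu|$ with probability $|\mu|/N$ and empty otherwise. Then $\Lambda_k=\binom Nk N^{-k}\int\delta^{\{1,\dots,k\}}W\,d\mu^{\otimes k}$. Letting $N\to\infty$ shows that the Taylor coefficients of $F$ obey (2.6), with $\theta=\sup_x\mu\{|x_1-x|<r\}$.

### 2.3. Regular domain perturbations

For a fixed positive contrast, no restriction on size or location is needed.

**Theorem 2.2.** *Let $0<\gamma<\infty$. There is a constant $c$, depending only on $\gamma$, such that the following hold for all $\sigma,\sigma'\in\mathcal H$.*

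(i) *If $\omega_1,\dots,\omega_N\subset\mathcal O$ are independent random sets and $\theta=\operatorname{ess\,sup}_x\sum_i\mathbb P(x\in\omega_i)$, then $|\Lambda_k(\sigma,\sigma')|\le(c\theta)^k\|\sigma\|\|\sigma'\|$ for all $k\ge1$.*

(ii) *Let $\mu$ be a finite measure on the measurable subsets of $\mathcal O$, and let $\theta=\operatorname{ess\,sup}_x\mu\{\omega:x\in\omega\}$. Then the Poisson mean $F$ satisfies*

$$|F(t)|\le c\|\sigma\|\|\sigma'\|\quad\text{for all }t\in\mathbb C\text{ with }\theta(|t|-\operatorname{Re}t)<1/c .$$

*Proof.* See Appendix B. □

The region in (ii) is a complex neighborhood of $[0,\infty)$. Because the bounds do not depend on the size of the perturbations, they survive homogenization.

Let $C$ be constant, and let $\omega$ be a union of balls of radius $r$ whose centers form a Poisson process in $\mathbb R^d$ of intensity $t/|B_r|$. For symmetric $M$ and $\varphi(x)=Mx$, the effective tensor is defined by

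$$C_*(t)M\cdot M=\lim_{r\to0}|B_R|^{-1}\,\mathbb E\langle\mathcal A_\omega\varphi,\varphi\rangle .\tag{2.9}$$

The limit exists by subadditivity [1].

**Corollary 2.3.** *For $0\le\gamma<1$, and in particular for holes, $C_*(t)$ is given by a convergent power series on an interval $[0,t_0)$, with $t_0>0$ independent of $\gamma$. For $0<\gamma<\infty$, it is real analytic on $[0,\infty)$.*

*Proof.* For the first claim, discard the balls centered outside $B_{R-8r}$. The resulting energy is at least the original one. By affine extension, it is at most the original energy of $B_{R-9r}$ plus $O(r)$. The limit (2.9) is therefore unchanged.

Here $\theta\le1$ and $\|\sigma\|^2=|B_R|\,CM\cdot M$. By (2.4) and the remark above, the normalized means are holomorphic and locally bounded on $|t|<1/c$, uniformly in $r$. They converge for real $t\ge0$, so Vitali's theorem applies. The second claim follows in the same way from Theorem 2.2(ii), applied to the intersections of the balls with $B_R$. □

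## 3. Problem formulation

### 3.1. The mechanical model

A bounded Lipschitz domain $\Omega$ is divided into an elastic part $\Omega^M$ and a ceramic part $\Omega^P$, both Lipschitz. Displacements belong to the space $\mathcal V$ of $H^1$ fields vanishing on a boundary part $\Gamma_D$ of positive measure. Potentials belong to $\bar q+\mathcal Q_0$, where $\bar q\in H^1(\Omega^P)$ is given and $\mathcal Q_0$ consists of the $H^1$ functions vanishing on the electrodes, which have positive measure.

The elastic, piezoelectric, and dielectric tensors $A,P,K$ of the ceramic are bounded and have the usual symmetries, and $A,K$ are uniformly positive. A restoring spring of stiffness $k_0\ge0$ acts on $\Gamma^*\subset\partial\Omega\cap\partial\Omega^M$. For $\omega\subset\Omega^M$ and $\gamma>0$, the state $(u_\omega,q)$ satisfies

$$\begin{aligned}\int_{\Omega^M}\gamma_\omega C\nabla^su_\omega\cdot\nabla^s\eta+\int_{\Gamma^*}k_0u_\omega\cdot\eta+\int_{\Omega^P}(A\nabla^su_\omega+P\nabla q)\cdot\nabla^s\eta&=0&&\forall\eta\in\mathcal V,\\ \int_{\Omega^P}(P^\top\nabla^su_\omega-K\nabla q)\cdot\nabla\xi&=0&&\forall\xi\in\mathcal Q_0 .\end{aligned}$$

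Let $q_0$ solve the second equation for zero displacement. Let $q_v\in\mathcal Q_0$ solve it for the displacement $v$ with grounded electrodes. Eliminating $q=q_0+q_{u_\omega}$ leaves

$$\int_{\Omega^M}\gamma_\omega C\nabla^su_\omega\cdot\nabla^s\eta+b(u_\omega,\eta)=\ell(\eta),\tag{3.1}$$

where $\ell(\eta)=-\int_{\Omega^P}P\nabla q_0\cdot\nabla^s\eta$ and

$$b(v,\eta)=\int_{\Gamma^*}k_0v\cdot\eta+\int_{\Omega^P}\big(A\nabla^sv\cdot\nabla^s\eta+K\nabla q_v\cdot\nabla q_\eta\big).$$

The form $b$ is symmetric and nonnegative, and (3.1) is coercive by Korn's inequality. We write $u=u_\emptyset$.

### 3.2. The shape functional and the adjoint state

As in [2], the shape functional is $J(v)=-\int_{\Gamma^*}v\cdot e$ for a given direction $e$. The adjoint state $u^a$ solves (3.1) with $\omega=\emptyset$ and load $\ell^a=-J$.

For holes, $J(u_\omega)$ denotes the limit as $\gamma\to0$. It is shown below to exist when $\omega\subset B_R$ and $\overline{B_R}\subset\Omega^M$. For regular holes it is the value given by the traction-free problem.

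## 4. Topological derivative

### 4.1. Expansion of the shape functional

**Theorem 4.1.** *Let $\overline{B_R}\subset\Omega^M$, and let the perturbations satisfy the hypotheses of Theorem 2.1. Then*

$$\mathbb E\,J(u_\omega)=J(u)+\sum_i\mathbb E\big[J(u_{\omega_i})-J(u)\big]+\sum_{k\ge2}J_k,\qquad|J_k|\le c_1(c\theta)^k,\tag{4.1}$$

*where $J_k$ is the mean interaction of order $k$. If $c\theta\le1/2$, then also*

$$\mathbb E\Big|J(u_\omega)-J(u)-\sum_i\big[J(u_{\omega_i})-J(u)\big]\Big|\le3c_1(c\theta)^{3/2}.\tag{4.2}$$

*The constant $c_1$ depends only on the unperturbed problem and on $B_R$. Moreover, (4.1) holds for arbitrary independent inclusions in $\Omega^M$ of contrast $0<\gamma<\infty$, with $c$ and $\theta$ as in Theorem 2.2(i).*

*Proof.* Take $\mathcal O=\Omega^M$, and let $\mathcal Y$ be the Hilbert space obtained from $\mathcal V$ with the seminorm $b(v,v)^{1/2}$. Define $\mathcal Ev=(C\nabla^sv,[v])\in\mathcal H$ and $\Sigma=(\mathcal E\mathcal V)^\perp$. Since $b(v,\cdot)=0$ for $v\in C_c^\infty(\Omega^M)$, condition (2.1) holds.

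Put $\sigma=\mathcal Eu$ and $\sigma^a=\mathcal Eu^a$. For $\gamma>0$ the complementary energy principle gives

$$\ell(u_\omega)=\min_{s\in\sigma+\Sigma}\big\{\|s\|^2+(\gamma^{-1}-1)\|s\|_\omega^2\big\}=\ell(u)+W_\omega(\sigma,\sigma),$$

because $\sigma\perp\Sigma$. This holds for every load, so polarization yields

$$J(u_\omega)=J(u)-W_\omega(\sigma,\sigma^a).\tag{4.3}$$

The claim for inclusions now follows from Theorem 2.2(i).

Both $\sigma$ and $\sigma^a$ are divergence free in $\Omega^M$. Apply the cutoff construction of Lemma A.1 with a single annulus surrounding $B_R$ in $\Omega^M$. It gives fields $\sigma_0,\sigma_0^a\in\Sigma$ that agree with $\sigma,\sigma^a$ on $B_R$. For $\omega\subset B_R$ these may be substituted in (4.3), which then passes to the limit $\gamma\to0$. Theorem 2.1 gives (4.1) and (4.2) with $c_1=\|\sigma_0\|\|\sigma_0^a\|$. □

### 4.2. Circular holes

Let $d=2$, and let $C$ be constant and isotropic, with Lamé coefficients $\lambda,\mu$. The operator $\mathcal B$ in (1.1) is then given by $\langle\mathcal B\varphi,\varphi\rangle=-\mathfrak p(\sigma(\hat x),\sigma(\hat x))$, where $\hat x$ is the center of the hole and

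$$\mathfrak p(\sigma,\sigma')=\frac{\pi(\lambda+2\mu)}{4\mu(\lambda+\mu)}\big(4\,\sigma\cdot\sigma'-\operatorname{tr}\sigma\operatorname{tr}\sigma'\big).$$

The sign reflects the fact that a hole lowers the Dirichlet energy. The topological derivative of $J$ is $\mathcal T(x)=-\mathfrak p(\sigma(x),\sigma^a(x))$.

**Corollary 4.2.** *Let $\gamma=0$, $\omega_i=B(x_i,\varepsilon)$, and $\overline{B_R}\subset\Omega^M$. Suppose that the centers are independent, with uniformly bounded densities supported in a fixed compact subset of $B_R$. If $N\varepsilon^2$ is sufficiently small, then*

$$J(u_\omega)=J(u)+\varepsilon^2\sum_{i=1}^N\mathcal T(x_i)+O(N\varepsilon^4)+X,$$

$$|\mathbb EX|\le c(N\varepsilon^2)^2,\qquad\mathbb E|X|\le c(N\varepsilon^2)^{3/2},$$

*and $X=0$ if $N=1$. The constants and the smallness threshold do not depend on $N$ or $\varepsilon$. The same expansion holds for $\langle\mathcal A_\omega\varphi,\varphi\rangle$, uniformly for $\|\varphi\|_{H^{1/2}(\Gamma_R)}\le1$, with $\mathcal T$ replaced by $-\mathfrak p(\sigma,\sigma)$ for the stress $\sigma$ generated by $\varphi$.*

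*Proof.* For a single hole at $x$, replace a disk $B(x,\rho)\subset B_R$ of fixed radius by its Steklov–Poincaré operator. By (1.1), the truncated problem is a perturbation by $\varepsilon^2\mathcal B+O(\varepsilon^4)$ of a coercive problem, uniformly in $x$. Expanding the inverse gives

$$J(u_{B(x,\varepsilon)})-J(u)=\varepsilon^2\mathcal T(x)+O(\varepsilon^4),$$

and likewise for the Dirichlet energy of $B_R$. Since $\theta\le cN\varepsilon^2$, it remains to apply Theorem 4.1, or (2.4) and (2.7). □

## 5. Conclusions

The topological derivative predicts the response of the actuator to any number of independently placed holes, provided their density is small. In the setting of Corollary 4.2, sampling the centers from a region where $\mathcal T$ is negative and bounded away from zero lowers $\mathbb EJ$ by an amount proportional to $N\varepsilon^2$, however large $N$ is.

Three limitations remain. For holes, $\theta$ counts centers at the scale of the largest hole, so it is comparable to the volume fraction only when the holes have volume of order $r^d$. Analyticity for holes is proved only at small intensity. Finally, we do not claim that the exponent $3/2$ in (2.7) is optimal.

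## Appendix A. Proof of Theorem 2.1

Until the last subsection, $\gamma=0$. Let $\Sigma_\omega$ be the subspace of fields in $\Sigma$ that vanish on $\omega$. Let $Q_\omega$ be the orthogonal projection of $\Sigma$ onto $\Sigma\ominus\Sigma_\omega$. Then $W_\omega(\sigma,\sigma')=\langle Q_\omega\sigma,\sigma'\rangle$. The range of $Q_\omega$ increases with $\omega$, and $Q_\omega\tau$ depends only on $\tau|_\omega$. We complexify all spaces.

### A.1. Localization of stresses

**Lemma A.1.** *There is $M\ge1$, depending only on $d$ and the ellipticity ratio, with the following property. Let $B(x_j,8r)\subset B_R$ for $1\le j\le m$, and put $D=\bigcup_jB(x_j,7r)$. There is a linear map $L:\Sigma\to\Sigma$ such that $L\tau$ is a field supported in $D$,*

$$L\tau=\tau\ \text{ on }\bigcup_jB(x_j,r),\qquad\|L\tau\|\le M^m\|\tau\|_D .$$

*Proof.* By scaling, take $r=1$. Let $\rho$ be the distance to $\{x_1,\dots,x_m\}$. Choose a smooth $\eta$ with $0\le\eta\le1$ and $|\nabla\eta|\le c$, equal to $1$ on $\{\rho\le3\}$ and to $0$ on $\{\rho\ge5\}$.

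Take a maximal $1$-separated subset $\{y_k\}$ of $Z=\{3\le\rho\le5\}$. It has at most $cm$ points. Join $y_k$ and $y_l$ when $|y_k-y_l|<3$. For each component $\alpha$ of this graph set

$$Z_\alpha=Z\cap\bigcup_{k\in\alpha}B(y_k,1),\qquad U_\alpha=\bigcup_{k\in\alpha}B(y_k,2)\subset\{1<\rho<7\}.$$

The sets $Z_\alpha$ partition $Z$ and lie at mutual distances at least $1$. Hence $1_{Z_\alpha}\nabla\eta$ is smooth and curl free on $\mathbb R^d$. Since $d\ge2$, it equals $\nabla\eta_\alpha$ for some $\eta_\alpha\in C_c^\infty(B_R)$. For $\tau\in\Sigma$ and every infinitesimal rigid motion $w$, it follows that

$$\int(\tau\nabla\eta_\alpha)\cdot w=\int\tau\cdot\nabla^s(\eta_\alpha w)=0.\tag{A.1}$$

We claim that

$$\inf_w\|v-w\|_{L^2(U_\alpha)}\le c^m\|\nabla^sv\|_{L^2(U_\alpha)}\qquad\forall v\in H^1(\mathbb R^d;\mathbb R^d).\tag{A.2}$$

On each ball $B(y_k,2)$ this is the Korn–Poincaré inequality. Two joined balls contain a common ball of radius $1/2$. The $L^2$ norm of a rigid motion on either of them is at most $c$ times its norm on the common ball. So the rigid motion chosen on one ball can be carried along the graph, losing a fixed factor at each of at most $cm$ steps. This proves (A.2).

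By (A.1), (A.2), and the Riesz theorem, there are fields $\tau_\alpha\in L^2(U_\alpha;\mathrm{Sym})$, linear in $\tau$, such that

$$\int\tau_\alpha\cdot\nabla^sv=\int(\tau\nabla\eta_\alpha)\cdot v\quad\forall v,\qquad\|\tau_\alpha\|\le c^m\|\tau\|_{Z_\alpha}.$$

On the other hand, $\int\eta\tau\cdot\nabla^sv=-\int(\tau\nabla\eta)\cdot v$. Thus $L\tau=\eta\tau+\sum_\alpha\tau_\alpha$ is divergence free, and it belongs to $\Sigma$ by (2.1). The other properties follow from the construction. □

### A.2. An estimate with complex weights

Fix $\sigma\in\Sigma$ and put $s(\omega)=\sigma-Q_\omega\sigma$. Consider deterministic sets $\omega_j\subset B(x_j,r)$, $1\le j\le n$, with $B(x_j,8r)\subset B_R$. Define $\delta^Is$ in the same way as $\delta^IW$.

For weights $p_j\in\mathbb C$, write $p^I=\prod_{j\in I}p_j$. Let $\theta(p)$ be the largest value of $\sum|p_j|$ over the centers lying in one cube of a fixed grid of side $r$.

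**Proposition A.2.** *There is $\theta_0>0$, depending only on $d$ and $M$, such that $\theta(p)\le\theta_0$ implies $\big\|\sum_Ip^I\delta^Is\big\|\le2\|\sigma\|$.*

*Proof. Step 1: clusters.* Call $i$ and $j$ adjacent if $B(x_i,7r)$ and $B(x_j,7r)$ meet. A *cluster* is a pair $a=(I,I')$ with $I$ connected and $\emptyset\ne I'\subset I$. Its size, weight, hole, and cell are

$$|a|=|I|,\qquad\nu_a=(-1)^{|I\setminus I'|}p^I,\qquad\omega_a=\omega_{I'},\qquad D_a=\bigcup_{j\in I}B(x_j,7r).$$

Let $L_a$ be the map of Lemma A.1 for $D_a$, and put $M_a=M^{|a|}$.

Two clusters are *compatible* if their cells are disjoint. The letters $F,G,H,Y$ denote families of pairwise compatible clusters, possibly empty. We write $F\sim G$ if every member of $F$ is compatible with every member of $G$. Put

$$\nu^G=\prod_{a\in G}\nu_a,\qquad\omega_G=\bigcup_{a\in G}\omega_a,\qquad U^G=\sum_{H\subset G}(-1)^{|G\setminus H|}s(\omega_H).$$

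If $E_{I'}$ denotes insertion of the holes indexed by $I'$, then

$$\prod_{j\in I}(E_{\{j\}}-1)=\sum_{\emptyset\ne I'\subset I}(-1)^{|I\setminus I'|}(E_{I'}-1).$$

Apply this to each connected component of an index set. The result is

$$\sum_Ip^I\delta^Is=\sum_G\nu^GU^G.\tag{A.3}$$

We need three properties of the differences:

$$U^\emptyset=\sigma,\qquad U^G\perp\Sigma_{\omega_G}\ \ (G\ne\emptyset),\qquad U^G=-U^{G\setminus a}\ \text{ on }\omega_a\ \ (a\in G).\tag{A.4}$$

The second holds because $\sigma$ cancels in the alternating sum. The third holds because $s(\omega_H)$ vanishes on $\omega_a$ whenever $a\in H$.

*Step 2: counting.* The centers in any ball of radius $14r$ have total absolute weight at most $c_d\theta(p)$. Consider the connected sets $I$ of size $m$ having a center in a given such ball. Summing over spanning trees, Cayley's formula bounds their total weight $\sum|p^I|$ by

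$$\frac{m^{m-2}}{(m-1)!}(c_d\theta(p))^m\le(e\,c_d\theta(p))^m .$$

Each $I$ gives fewer than $2^m$ clusters. Choose $\theta_0$ so that $2e^2M^2c_d\theta_0=1/7$. Summing the geometric series, we obtain

$$\sum_{a:\,x\in D_a}|\nu_a|M_a^2e^{|a|}\le\frac16\quad\forall x,\qquad\sum_{b\not\sim a}|\nu_b|\le|a|\quad\forall a.\tag{A.5}$$

*Step 3: the quantity to be estimated.* Define

$$S^G=\sum_{F\sim G}\nu^FU^{F\cup G},\qquad\mathcal N=\sum_G|\nu^G|\,\|S^G\|^2 .$$

All sums are finite, and $S^\emptyset$ is the sum in (A.3). It suffices to prove $\mathcal N\le4\|\sigma\|^2$. Write $Q_G=Q_{\omega_G}$. We estimate $(1-Q_G)S^G$ and $Q_GS^G$ separately.

*Step 4: the component vanishing on the holes.* Let $\tau\in\Sigma_{\omega_G}$ and $F\sim G$. The cells of $F\cup G$ are disjoint, so $\tau-\sum_{b\in F}L_b\tau$ vanishes on $\omega_{F\cup G}$. If $F\cup G\ne\emptyset$, then (A.4) gives

$$\langle U^{F\cup G},\tau\rangle=\sum_{b\in F}\langle U^{F\cup G},L_b\tau\rangle .$$

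Multiplying by $\nu^F$ and summing over $F$, we find

$$\langle S^G,\tau\rangle=1_{\{G=\emptyset\}}\langle\sigma,\tau\rangle+\sum_{b\sim G}\nu_b\langle S^{G\cup b},L_b\tau\rangle .$$

Each inner product in the last sum is bounded by $M_b\|S^{G\cup b}\|_{D_b}\|\tau\|_{D_b}$. By (A.5), $\sum_b|\nu_b|M_b^2\|\tau\|_{D_b}^2\le\frac16\|\tau\|^2$. The Cauchy–Schwarz inequality therefore gives

$$\|(1-Q_G)S^G\|^2\le2\cdot1_{\{G=\emptyset\}}\|\sigma\|^2+\frac13\sum_{b\sim G}|\nu_b|\,\|S^{G\cup b}\|_{D_b}^2 .$$

Multiply by $|\nu^G|$, sum over $G$, and put $G'=G\cup b$. Since the cells of $G'$ are disjoint,

$$\sum_G|\nu^G|\,\|(1-Q_G)S^G\|^2\le2\|\sigma\|^2+\frac13\sum_{G'}|\nu^{G'}|\sum_{b\in G'}\|S^{G'}\|_{D_b}^2\le2\|\sigma\|^2+\frac{\mathcal N}3.\tag{A.6}$$

*Step 5: the complementary component.* For $H\sim a$ define

$$T_a^H=\sum_{F\sim H\cup a}\nu^FU^{F\cup H}.$$

By (A.4), $S^G=-T_a^{G\setminus a}$ on $\omega_a$ for each $a\in G$. Hence $-\sum_{a\in G}L_aT_a^{G\setminus a}$ agrees with $S^G$ on $\omega_G$. Its summands have disjoint supports, so

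$$\|Q_GS^G\|^2\le\sum_{a\in G}M_a^2\|T_a^{G\setminus a}\|_{D_a}^2.\tag{A.7}$$

To express $T_a^H$ through the sums $S$, expand the constraint $F\sim a$ as $\prod_{b\in F}(1-1_{\{b\not\sim a\}})$. This gives

$$T_a^H=\sum_Y(-1)^{|Y|}\nu^YS^{H\cup Y},$$

where $Y\sim H$ ranges over the families all of whose members are incompatible with $a$. By (A.5), $\sum_Y|\nu^Y|\le\exp\big(\sum_{b\not\sim a}|\nu_b|\big)\le e^{|a|}$. Thus

$$\|T_a^H\|_{D_a}^2\le e^{|a|}\sum_Y|\nu^Y|\,\|S^{H\cup Y}\|_{D_a}^2 .$$

For fixed $a$, the union $G'=H\cup Y$ determines $H$ and $Y$, because $Y$ consists exactly of the members of $G'$ incompatible with $a$. Inserting the last estimate in (A.7) and using (A.5), we get

$$\sum_G|\nu^G|\,\|Q_GS^G\|^2\le\sum_{G'}|\nu^{G'}|\sum_a|\nu_a|M_a^2e^{|a|}\|S^{G'}\|_{D_a}^2\le\frac{\mathcal N}6.\tag{A.8}$$

Adding (A.6) and (A.8) yields $\mathcal N\le2\|\sigma\|^2+\mathcal N/2$, as required. □

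Apply the proposition to the weights $zp_j$ with $|z|\le\theta_0/\theta(p)$. Cauchy's estimate in $z$ gives, for arbitrary weights and $k\ge1$,

$$\Big|\sum_{|I|=k}p^I\,\delta^IW(\sigma,\sigma')\Big|\le2\big(\theta(p)/\theta_0\big)^k\|\sigma\|\|\sigma'\|.\tag{A.9}$$

### A.3. Passage to independent holes

Take $n$ independent copies of each pair $(x_i,\omega_i)$. Independently of them, take independent variables $\zeta_i=2e^{\mathrm i\phi_i}$, where $\phi_i$ has density $(1+\cos\phi)/2\pi$ on $[0,2\pi]$. Then $\mathbb E\zeta_i=1$ and $\mathbb E\zeta_i^m=0$ for all $m\ge2$.

Give each copy of the $i$th pair the weight $\zeta_i/n$. Empty holes may be dropped, because every difference involving one of them vanishes. Averaging over the $\zeta_i$ removes all index sets that contain two copies of the same pair. Hence the expectation of the sum in (A.9) is exactly $\Lambda_k(\sigma,\sigma')$, for every $n$.

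We have $\theta(p)\le2N$. Only finitely many grid cubes are involved, so the law of large numbers gives $\limsup_n\theta(p)\le c_d\theta$ almost surely. Taking expectations in (A.9) and using dominated convergence proves (2.6). The first estimate in (2.7) follows from (2.5).

For the second estimate, let $\xi=Q_\omega\sigma-\sum_iQ_{\omega_i}\sigma$. We have $\langle Q_\omega\sigma,Q_{\omega_i}\sigma\rangle=\|Q_{\omega_i}\sigma\|^2$, so independence gives

$$\mathbb E\|\xi\|^2=\sum_{k\ge2}\Lambda_k(\sigma,\sigma)+\Big\|\sum_i\mathbb EQ_{\omega_i}\sigma\Big\|^2-\sum_i\|\mathbb EQ_{\omega_i}\sigma\|^2\le3(c\theta)^2\|\sigma\|^2 .$$

Here the middle term was bounded by (2.6) with $k=1$. Also $\mathbb E\|Q_\omega\sigma'\|^2\le2c\theta\|\sigma'\|^2$. Since $\xi$ lies in the range of $Q_\omega$, we have $X=\langle\xi,\sigma'\rangle=\langle\xi,Q_\omega\sigma'\rangle$. The Cauchy–Schwarz inequality completes the proof of (2.7).

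### A.4. Weak materials

Let $0<\gamma<1$ and $\beta=\gamma^{-1}-1$. Replace $\Sigma$ by $\Sigma\oplus L^2(\mathcal O;\mathrm{Sym})$, with local norms $\|(\tau,\tau')\|_D^2=\|\tau\|_D^2+\|\tau'\|_D^2$. Say that $(\tau,\tau')$ vanishes on $\omega$ if $\tau+\beta^{-1/2}\tau'=0$ there.

With the corresponding projections $Q_\omega$, formula (2.2) reads $W_\omega(\sigma,\sigma)=\|Q_\omega(\sigma,0)\|^2$. The map $(\tau,\tau')\mapsto(L\tau,1_D\tau')$ has the properties stated in Lemma A.1, with the same $M$. Subsections A.2 and A.3 use only these properties, so they apply with the same constants. □

## Appendix B. Proof of Theorem 2.2

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\Sigma$. Let $\chi$ be multiplication by $1_\omega$, extended by zero on $\mathcal Y$, and put $Z=2\chi-1$. Set

$$\beta=\gamma^{-1}-1,\qquad\alpha=\frac{1+\gamma}{2\gamma},\qquad\kappa=\frac{1-\gamma}{1+\gamma}.$$

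Then $1+\beta\chi=\alpha(1+\kappa Z)$ and $|\kappa|<1$. Solving (2.2) by a Neumann series gives

$$W_\omega(\sigma,\sigma')=\beta\langle\chi\sigma,\sigma'\rangle-\frac{\beta^2}\alpha\sum_{m\ge0}(-\kappa)^m\big\langle\chi\Pi(Z\Pi)^m\chi\sigma,\sigma'\big\rangle.\tag{B.1}$$

**Proposition B.1.** *There are $\delta_0,c>0$, depending only on $\gamma$, with the following property. Let $\omega_1,\dots,\omega_n\subset\mathcal O$ be deterministic sets, and let $p_j\in\mathbb C$ satisfy*

$$\sum_{j:\,x\in\omega_j}\big(|p_j|+|1-p_j|-1\big)\le\delta_0\quad\text{for a.e. }x.\tag{B.2}$$

*Then $\big|\sum_Ip^I\delta^IW(\sigma,\sigma')\big|\le c\|\sigma\|\|\sigma'\|$.*

*Proof.* The sum is the formal mean of $W$ when each set $\omega_j$ is independently present with "probability" $p_j$. Let $h_j\in\{0,1\}$ indicate the absence of $\omega_j$, and let $\chi_j$ be multiplication by $1_{\omega_j}$. Then $1-\chi=\prod_j(1-\chi_j+\chi_jh_j)$. Each term of (B.1) is therefore a polynomial in the idempotent variables $h_j$, and the mean of $\prod_{j\in I}h_j$ is $\prod_{j\in I}(1-p_j)$.

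Choose any square roots and put $z_j=(\sqrt{1-p_j},\sqrt{p_j})^\top$ and $\pi_j=z_jz_j^\top$, without complex conjugation. Then

$$\pi_j^2=\pi_j,\qquad(\pi_j)_{11}=1-p_j,\qquad\|\pi_j\|=|p_j|+|1-p_j|.$$

Let $\pi_j$ act on the $j$th factor of $(\mathbb C^2)^{\otimes n}$, and put $\mathbf e=(1,0)^{\otimes n}$. These operators commute, and $\langle\prod_{j\in I}\pi_j\mathbf e,\mathbf e\rangle=\prod_{j\in I}(1-p_j)$. So the mean of each term of (B.1) is obtained by substituting $\pi_j$ for $h_j$ and evaluating between $\sigma\otimes\mathbf e$ and $\sigma'\otimes\mathbf e$.

After this substitution, $1-\chi$ acts as the identity on $\mathcal Y$, and at the point $x$ it acts as the idempotent $\prod_{j:\,x\in\omega_j}\pi_j$. By (B.2), its norm is at most $e^{\delta_0}$. Relative to its range and the orthogonal complement, an idempotent of norm at most $e^{\delta_0}$ has the block form

$$\begin{pmatrix}1&B\\0&0\end{pmatrix},\qquad\|B\|\le\sqrt{e^{2\delta_0}-1}.$$

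The substituted operators therefore satisfy $\|Z\|\le1+2\sqrt{e^{2\delta_0}-1}$ and $\|\chi\|\le1+e^{\delta_0}$. Choose $\delta_0$ so small that $|\kappa|\big(1+2\sqrt{e^{2\delta_0}-1}\big)<1$. The series then converges geometrically, with a bound depending only on $\gamma$. □

We now reduce the theorem to finitely many possible sets. Partition $\mathcal O$ by dyadic cubes, and replace each random set by the union of the cells that it covers by more than half. By Markov's inequality, this at most doubles $\theta$. As the mesh tends to zero, the indicators converge almost everywhere. By (B.1), the values of $W$ converge boundedly, and so the quantities $\Lambda_k$ and $F(t)$ converge. We may thus assume that all sets are unions of cells of one finite partition.

For (i), let $\theta(p)=\max_x\sum_{j:\,x\in\omega_j}|p_j|$. Since $|p_j|+|1-p_j|-1\le2|p_j|$, condition (B.2) holds when $\theta(p)\le\delta_0/2$. Cauchy's estimate gives (A.9) with constants depending only on $\gamma$. The sampling argument of subsection A.3 then proves (i).

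For (ii), split each atom of $\mu$ into $n$ equal parts, and denote their masses by $\mu_j$. The Poisson mean equals the sum in Proposition B.1 with $p_j=1-e^{-t\mu_j}$. This holds for $t\ge0$, and hence for all complex $t$. As $n\to\infty$,

$$|p_j|+|1-p_j|-1=\mu_j(|t|-\operatorname{Re}t)+O(n^{-2}).$$

So (B.2) holds for large $n$ whenever $2\theta(|t|-\operatorname{Re}t)<\delta_0$, which proves (ii). □
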